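# Tracking in Monte-Carlo tree search: a proof by mass transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Grill et al. (2020) proved that the visit distribution of AlphaZero, of UCT, and of other search rules derived from an $f$-divergence tracks the solution of a regularized policy optimization problem. Their proof uses an explicit gradient computation, the KKT conditions, and an induction over simulations. We give a shorter proof that needs none of the three: we move mass between two actions, and we look at the last visit to each action. The proof gives the same constant and applies to general separable concave objectives. As a complement, we prove a sharp bound for AlphaZero with fixed Q-values, where the target moves during the search.

## 1. Introduction

Monte-Carlo tree search (MCTS) chooses an action at each node by maximizing a value estimate plus an exploration bonus. UCT (Kocsis and Szepesvári, 2006) and AlphaZero (Silver et al., 2017) are the best-known examples. Grill et al. (2020) explained these bonuses through a *tracking theorem*, which makes three assertions:

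- The selected action is the one whose visit count has the largest marginal effect on a regularized objective.
- That action has received at most its share of the visits under the optimal policy.
- If the optimal policy is constant, the visit distribution approaches it at rate $1/N$.

The theorem has since guided the design of search algorithms (Weichart, 2025; Frankston and Howard, 2026). These works build on it without reproving it, and the original proof is the only complete one we know.

Our contribution is a simpler proof of the whole theorem. The first two assertions follow from the derivative of the objective along a transfer between two actions. The third follows because $K$ nonnegative numbers with sum $K$ all lie in $[0,K]$. Both techniques are classical in other settings, and we credit them below.

Section 2 recalls the selection rules and the related techniques. Section 3 states the theorem, and Appendix A proves it without using any outside result beyond elementary calculus. Section 4 compares the two proofs and gives the bound for a moving target.

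## 2. Background

Fix one node of the search tree, with $K\ge2$ actions (for one action there is nothing to prove). Action $a$ has a search Q-value $q_a$, a prior probability $p_a=\pi_\theta(a)>0$, and a visit count $n_a$. Let $N=\sum_a n_a$.

### 2.1 AlphaZero and UCT

For a constant $c>0$, AlphaZero and UCT with a prior select a maximizer of, respectively,

$$
q_a+c\,p_a\frac{\sqrt N}{1+n_a}
\qquad\text{and}\qquad
q_a+c\sqrt{\frac{p_a\log N}{1+n_a}}. \tag{1}
$$

Throughout, ties may be broken arbitrarily.

### 2.2 Resource allocation and tracking

Giving the next unit of a resource to the activity with the largest marginal return is a classical method for maximizing a sum of concave functions. Its usual analysis exchanges resource between two activities (Gross, 1956; Fox, 1966; Federgruen and Groenevelt, 1986; Hochbaum, 1994). Our transfer argument is this exchange.

In bandits, bounding a count through the last pull of an arm is also standard (Carpentier et al., 2011; Shekhar et al., 2019). So is deducing a lower bound on one count from upper bounds on the others, a step used by Garivier and Kaufmann (2016, Lemma 15) and by Grill et al. themselves.

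## 3. Tracking by mass transfer

In this section we state the tracking theorem in a form that keeps only the structure its proof uses. We then recover the statements for AlphaZero and UCT.

### 3.1 Notation

Let $\mathcal S$ be the probability simplex on the actions, with vertices $e_a$. Following Grill et al., the *empirical visit distribution* is

$$
\hat\pi_a\triangleq\frac{1+n_a}{K+N}.
$$

When time matters, $n^t$ and $\hat\pi^t$ denote the values after $t$ visits, and $a_t$ is the action selected next. Thus $n^0=0$ and $n^{t+1}=n^t+e_{a_t}$.

### 3.2 A separable policy optimization problem

For each action, let $g_a:[0,1]\to[-\infty,\infty)$ be continuous and concave, and finite and differentiable on $(0,1]$. Its derivative $s_a\triangleq g_a'$ is the *score* of $a$. Scores are nonincreasing, and $s_a(0)$ denotes the right limit, possibly $+\infty$.

**Definition 1.** Let $F(y)\triangleq\sum_a g_a(y_a)$, and let $\bar\pi$ be the maximizer of $F$ on $\mathcal S$, assumed unique. An action is *greedy* if it maximizes $s_a(\hat\pi_a)$.

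Moving mass $u$ from an action $b$ to another action $a$ changes only two terms of $F$. Hence

$$
\frac{d}{du}F\big(y+u(e_a-e_b)\big)=s_a(y_a+u)-s_b(y_b-u) \tag{2}
$$

whenever $y\in\mathcal S$, $F(y)$ is finite, and both arguments on the right are positive.

### 3.3 The tracking theorem

The theorem consists of the four propositions below. The first says that greedy selection is steepest coordinate ascent in the counts, viewed as real variables.

**Proposition 1.** *The greedy actions are exactly the maximizers of $\dfrac{\partial}{\partial n_a}F(\hat\pi)$. This remains true if $F$ also depends on $N$, provided it is differentiable jointly in $N$ and $y$.*

The second is the heart of the theorem.

**Proposition 2.** *Every greedy action $a$ satisfies $\hat\pi_a\le\bar\pi_a$.*

The reason is that a policy giving a greedy action less than $\hat\pi_a$ can always move mass to that action without loss. The third proposition expresses the selection rule in terms of $\bar\pi$.

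**Proposition 3.** *If the scores are strictly decreasing, the greedy actions are exactly the maximizers of $s_a(\hat\pi_a)-s_a(\bar\pi_a)$.*

The last one gives the rate.

**Proposition 4.** *Let $\pi\in\mathcal S$, and suppose that $\hat\pi^t_{a_t}\le\pi_{a_t}$ for all $0\le t<N$. Then*

$$
\|\pi-\hat\pi^N\|_\infty\le\frac{K-1}{K+N}.
$$

*In particular, by Proposition 2, this bound holds with $\pi=\bar\pi$ for any greedy search during which $\bar\pi$ is constant.*

### 3.4 Application to common MCTS algorithms

Let $\lambda>0$. Let $f$ be strictly convex and differentiable on $(0,\infty)$, extended to $0$ by its limit. Take

$$
g_a(z)=q_az-\lambda p_af(z/p_a),\qquad\text{so that}\qquad s_a(z)=q_a-\lambda f'(z/p_a).
$$

Then $F(y)=q^{\mathsf T}y-\lambda D_f(y,p)$ is the objective of Grill et al., and greedy selection is their $f$-divergence rule. The maximizer exists by compactness and is unique by strict concavity, which their proof also assumes. The two rules in Eq. 1 are the following cases.

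| Rule | $f(x)$ | $D_f(y,p)$ | $\lambda$ | $s_a(z)$ |
|---|---|---|---|---|
| AlphaZero | $-\log x$ | $\mathrm{KL}[p,y]$ | $c\sqrt N/(K+N)$ | $q_a+\lambda p_a/z$ |
| UCT | $2-2\sqrt x$ | $2-2\sum_a\sqrt{p_ay_a}$ | $c\sqrt{(\log N)/(K+N)}$ | $q_a+\lambda\sqrt{p_a/z}$ |

Substitution gives each of their tracking statements, together with its $f$-divergence version:

- Proposition 1 gives their Proposition 1 and the second identity of their Proposition 3. The multiplier $\lambda$ may be held fixed or differentiated with the counts.
- Proposition 2 gives their Proposition 2.
- Proposition 3 gives their Eq. 11 and the first identity of their Proposition 3. Indeed, the difference of scores is $\lambda p_a(1/\hat\pi_a-1/\bar\pi_a)$ for AlphaZero and $\lambda\sqrt{p_a}\,(1/\sqrt{\hat\pi_a}-1/\sqrt{\bar\pi_a})$ for UCT.
- Proposition 4 gives their Eq. 12 and the proposition of their Appendix D.3.

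**Remark.** The hypothesis printed in their Appendix D.3 measures the share of the selected action just after its visit, whereas ours measures it just before. A visit can only increase that share, so their hypothesis implies ours.

## 4. Benefits of the argument

### 4.1 Advantages over the multiplier proof

The table shows what each step replaces.

| Assertion | Grill et al. (2020, Appendix D) | This paper |
|---|---|---|
| Steepest ascent | Compute the gradient, differentiate all $K$ normalized counts, and isolate a common term | Move counts between two actions, so the normalization never changes |
| $\hat\pi_a\le\bar\pi_a$ | Apply the KKT conditions, eliminate $q$, rewrite the selection rule, then compare signs | One chain of three inequalities |
| Rate | Induct on time, with separate cases for selected and unselected actions, then sum | Apply the hypothesis at the last visit, then sum |

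In the original proof, Proposition 3 is a necessary step toward Proposition 2. Here none of the other three propositions depends on it.

The multiplier argument also requires all scores to be equal at $\bar\pi$. Frankston and Howard (2026) likewise derive this equality by Lagrange multipliers for AlphaZero, where it is correct. For a general $f$ it can fail. Take $f(x)=(x-1)^2$, $p=(\frac12,\frac12)$, $q=(10,0)$ and $\lambda=1$. The scores are $12-4z$ and $2-4z$, so $\bar\pi=(1,0)$, where they equal $8$ and $2$. The multiplier proof therefore needs a further argument at the boundary of the simplex. The transfer covers this case with no change.

### 4.2 Tracking a moving target

Even with fixed Q-values, AlphaZero's target generally moves, because $\lambda$ depends on $N$. Write $\bar\pi^N$ for the target after $N$ visits. The following complement, which is not needed for the theorem, shows that this motion costs exactly one unit in the constant.

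**Proposition 5.** *Run AlphaZero's rule from zero counts, with $q$ and $p$ fixed. For every $N\ge1$,*

$$
\|\bar\pi^N-\hat\pi^N\|_\infty\le\frac{K}{K+N}.
$$

*For each $K\ge2$ and $N\ge1$, no smaller bound holds for all $q$ and $p$.*

The proof is in Appendix B.

**Conclusion.** The tracking theorem rests on one property of the objective: it is a sum of concave functions, one for each action. A transfer between two actions and a count at the last visit then suffice. Propositions 1–3 hold at every step even when the Q-values change, while the two rates assume a constant target or fixed Q-values.

## A. Derivations for Section 3

### A.1 Proof of Proposition 1

Moving $u$ counts from $b$ to $a$ leaves $N$ unchanged and transfers mass $u/(K+N)$ in $\hat\pi$. By Eq. 2,

$$
\frac{\partial F(\hat\pi)}{\partial n_a}-\frac{\partial F(\hat\pi)}{\partial n_b}=\frac{s_a(\hat\pi_a)-s_b(\hat\pi_b)}{K+N}.
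$$

So the partial derivatives and the scores rank the actions identically. ∎

### A.2 Proof of Proposition 2

Suppose that $a$ is greedy and $\bar\pi_a<\hat\pi_a$. Both vectors sum to one, so $\bar\pi_b>\hat\pi_b$ for some $b$. As scores are nonincreasing, all small $u>0$ satisfy

$$
s_a(\bar\pi_a+u)\ \ge\ s_a(\hat\pi_a)\ \ge\ s_b(\hat\pi_b)\ \ge\ s_b(\bar\pi_b-u).
$$

By Eq. 2 and continuity, a small transfer from $b$ to $a$ starting at $\bar\pi$ does not decrease $F$. This is impossible, since $\bar\pi$ is the unique maximizer. ∎

### A.3 Proof of Proposition 3

Between two actions in the support of $\bar\pi$, mass can move both ways, so the derivative in Eq. 2 vanishes at $y=\bar\pi$, $u=0$. Thus $s_a(\bar\pi_a)$ is constant on the support.

It remains to see that both $s_a(\hat\pi_a)$ and $s_a(\hat\pi_a)-s_a(\bar\pi_a)$ are maximized only on the support. For the first, this follows from Proposition 2 and $\hat\pi>0$. The second is negative off the support, and nonnegative at a greedy action by Proposition 2. ∎

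### A.4 Proof of Proposition 4

If $a$ was last selected at time $t<N$, then

$$
n_a^N=1+n_a^t=(K+t)\,\hat\pi_a^t\le(K+N)\,\pi_a .
$$

If $a$ was never selected, then $n_a^N=0$. So the numbers $d_a\triangleq(K+N)\pi_a-n_a^N$ are nonnegative. They sum to $K$, and therefore

$$
(K+N)(\pi_a-\hat\pi_a^N)=d_a-1\in[-1,\,K-1].
$$

Since $K\ge2$, the bound follows. ∎

This completes the proof of the tracking theorem.

## B. Derivations for Section 4

### B.1 Proof of the bound in Proposition 5

Put $m^t_b\triangleq1+n^t_b$ and $x\triangleq(K+N)\bar\pi^N$. We must show that $|x_b-m_b^N|\le K$ for all $b$. AlphaZero's objective is $-\infty$ whenever a coordinate vanishes, so $x>0$. By the first paragraph of A.3, there is an $\alpha$ such that

$$
q_b+v_b=\alpha\ \text{ for all } b,\qquad\text{where } v_b\triangleq c\,p_b\sqrt N/x_b. \tag{3}
$$

**Premature visits.** Call the visit to $a=a_t$ *premature* if $1\le t<N$ and $m_a^t>x_a$. Given such a visit, set

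$$
r\triangleq\sqrt{N/t}>1,\qquad w_b\triangleq c\,p_b\sqrt t/m_b^t,\qquad \delta_b\triangleq q_a-q_b .
$$

Then $x_b/m_b^t=rw_b/v_b$, so $v_a>rw_a$. Eq. 3 gives $v_b=v_a+\delta_b>rw_a+\delta_b$, while the selection of $a$ gives $w_b\le w_a+\delta_b$. Hence $v_b>w_b$ for all $b$, and $v_b>rw_b$ if $\delta_b\le0$. In terms of counts,

$$
x_b<r\,m_b^t\ \text{ for all } b,\qquad x_b<m_b^t\ \text{ if } q_b\ge q_a. \tag{4}
$$

Summing the first inequality gives $K+r^2t<r(K+t)$. Since $r>1$, this means

$$
rt<K. \tag{5}
$$

**Proof that $x_b-m_b^N\le K$.** Suppose first that no visit is premature. Looking at last visits gives $m_b^N-x_b\le1$ for $b\ne a_0$, and $m_b^N-x_b\le2$ for $b=a_0$. These differences sum to zero, so each is at least $-K$.

Otherwise, fix a premature visit to $a$ at time $t$. If $q_b\ge q_a$, Eq. 4 gives $x_b<m_b^t\le m_b^N$. If $q_b<q_a$, then $b\ne a_0$, because $a_0$ maximizes $q$. So $m_b^t\le t$, and Eqs. 4 and 5 give $x_b<rt<K$.

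**Proof that $m_a^N-x_a\le K$.** Suppose not. Then $m_a^N\ge K+1\ge3$, so the last visit to $a$ occurs at some time $t\ge1$. It is premature, since $m_a^t=m_a^N-1>x_a$. By Eq. 5 we have $t<K$, so

$$
K\le m_a^t\le t+1\le K .
$$

Thus $t=K-1$ and $m_b^t=1$ for all $b\ne a$. Eqs. 4 and 5 now give $\sum_{b\ne a}x_b<r(K-1)=rt<K$. Therefore $x_a>N\ge t+1=m_a^t$, a contradiction. ∎

### B.2 Sharpness

Take $q=\varepsilon e_1$ and a positive prior with $p_2=1-\varepsilon$, where $0<\varepsilon<1$. The first visit goes to action $1$, so $\hat\pi_2^N\le N/(K+N)$.

Averaging Eq. 3 under $\bar\pi^N$ gives $\alpha\le\varepsilon+\lambda$, where $\lambda=c\sqrt N/(K+N)$. Hence

$$
\bar\pi_2^N=\frac{\lambda p_2}{\alpha}\ge\frac{\lambda(1-\varepsilon)}{\lambda+\varepsilon}\longrightarrow1\qquad\text{as }\varepsilon\to0 .
$$

The error at action $2$ therefore comes arbitrarily close to $K/(K+N)$. ∎
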